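# Robustly Minimax Prediction under Smooth Proper Losses

Claude

*Autonomous unpublished manuscript*

**Abstract—** We evaluate the minimax relative redundancy when code length is replaced by a smooth proper loss with nondegenerate curvature. The competing family is compact and regular, with densities bounded away from zero and infinity. The source is an arbitrary i.i.d. process, except that the law of any side information is known. For one forecast made after $n$ observations, we find the exact coefficient of $1/n$. For $n$ successive forecasts, the value is $c^*\log(n/\log n)+\Lambda+\Delta+o(1)$ with explicit constants, provided that the local risk coefficient has a unique, interior, nondegenerate maximum $c^*$. The term $\Delta$ is the price of admitting sources outside the family. On a finite alphabet with at least three letters, every such loss that is not logarithmic has a family for which this price is positive.

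**Keywords—** relative redundancy, proper loss, robust learning, misspecification, van Trees inequality

## 1 Introduction

We study how much a forecaster must lose against the best member of a parametric family, when the loss is not logarithmic and the source may lie outside the family.

For code length, Takeuchi and Barron [13] named this quantity the minimax relative redundancy. Under regularity and moment conditions, they outlined a proof that it agrees to constant order with the ordinary minimax redundancy [3]. In this sense robustness is free. They also observed that no procedure of such precision was known in the robust PAC model [9] or in sequential prediction with general losses [17].

Later work on their question has kept the logarithmic loss. Feder and Polyanskiy [5] proved that robustness is free for the Gaussian location family against all i.i.d. sources. Vituri and Feder [15] treat sequential and batch problems through a penalized capacity. For other losses, aggregation gives upper bounds of order $\log n$ [16, 17]. The sharper results that we know concern square loss with linear families. A term $-\log\log n$ appears there in the regret for individual sequences [11, 14] and in a lower bound for regression [7].

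We treat smooth proper losses with nondegenerate curvature, and compact regular families whose densities are bounded away from zero and infinity. We allow every i.i.d. source with a given law of the side information. Let $c(\theta)/t$ be the asymptotic excess risk of maximum likelihood after $t$ observations from $p_\theta$. For the logarithmic loss, $c$ is the constant $d/2$, where $d$ is the dimension. Two things change for other losses.

First, $c$ usually varies with $\theta$. If it has a unique, interior, nondegenerate maximum $c^*$, the least favorable prior contracts to the maximizer at rate $(\log n)^{-1/2}$. This produces the term $-c^*\log\log n$.

Second, the loss and the Fisher information define different projections onto the family. Efficient estimation follows one, while the best competitor follows the other. Sources at distance $n^{-1/2}$ from the family exploit the disagreement, and we compute exactly how much they gain. The gain changes the leading term for a single forecast and the constant term for successive forecasts.

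We take from [13] the idea of enlarging the family to profit from mismatched moments. Local departures from a model were studied in [2, 10], and the metric of a proper loss in [4]. The pairing of Gaussian priors with linear filters goes back to Pinsker [12]. Our lower bound uses the van Trees method [8], with a prior of strength $\log n$ as in [7].

## 2 Relative Redundancy for Proper Losses

An observation is a pair $z=(x,y)$. The side information $x$ has a known law $\mu$ on a measurable space. The outcome $y$ lies in a space with a finite reference measure $\nu$. If $x$ takes only one value, there is no side information.

Let $\mathbb B$ be the space of bounded measurable functions of $z$, with supremum norm $\|\cdot\|$. A *forecast* is a function $a\in\mathbb B$ with $\inf a>0$ and $\int a(x,y)\nu(dy)=1$ for every $x$. We write $\mathcal A$ for the set of forecasts, and also regard $a$ as the source $a\cdot(\mu\otimes\nu)$. Let $S$ be the set of all laws of $z$ with $x$-marginal $\mu$. Its members need not have densities.

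A *loss* assigns a function $\ell(a)\in\mathbb B$ to each forecast. The risk under $r\in S$ is $\mathcal L_r(a)=E_r\ell(a)$. The loss is *proper* if $\mathcal L_a(a)\le\mathcal L_a(a')$ for all $a,a'\in\mathcal A$.

Let $C=\{p_\theta:\theta\in\Theta\}\subset\mathcal A$, and put $\mathcal L_r^*=\min_{\theta\in\Theta}\mathcal L_r(p_\theta)$. A procedure, which may depend on $n$, chooses $a_t$ from i.i.d. observations $z_1,\dots,z_t$. Define the *sequential* and *batch* minimax relative redundancies by

$$R_n(S,C)=\inf\sup_{r\in S}\sum_{t=0}^{n-1}\big(E\mathcal L_r(a_t)-\mathcal L_r^*\big),\qquad B_n(S,C)=\inf\sup_{r\in S}\big(E\mathcal L_r(a_n)-\mathcal L_r^*\big).$$

Restricting $r$ to $C$ gives the ordinary redundancies $R_n(C,C)$ and $B_n(C,C)$. For comparison, the common sequential value found in [3, 13] for $\ell(a)=-\log a$ is

$$\frac d2\log\frac n{2\pi e}+\log\int_\Theta\sqrt{\det J(\theta)}\,d\theta+o(1),$$

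where $J$ is the Fisher information.

## 3 Minimax Procedure

"Smooth" means $C^\infty$, in the supremum norm for maps into $\mathbb B$. For $a\in\mathcal A$, let $\mathbb B_a=\{f\in\mathbb B:E_a[f|x]=0\text{ for all }x\}$, and put $\langle f,f'\rangle=E_a[ff']$. Define

$$H_af=-\frac d{d\tau}\,\ell\big(a(1+\tau f)\big)\Big|_{\tau=0}\qquad(f\in\mathbb B_a).$$

**Condition 1** *The loss is proper and smooth. For each $a$, the operator $H_a$ is a bijection of $\mathbb B_a$, and $\langle f,H_af\rangle/\langle f,f\rangle$ is bounded away from zero and infinity.*

For example, let $\phi$ be smooth on $(0,\infty)$ with $\phi''>0$, and take

$$\ell(a)=-\phi'(a)+\int\big(a\phi'(a)-\phi(a)\big)\,d\nu .$$

Then $H_a$ is multiplication by $a\phi''(a)$ followed by conditional centering, and Condition 1 holds. This covers the logarithmic, quadratic (Brier) and density power losses. For finitely many outcomes, Condition 1 holds for every proper scoring rule whose entropy is smooth with negative definite Hessian inside the simplex.

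Properness gives $E_a\ell'(a)[v]=0$ for every direction $v$. Differentiating in $a$, we obtain

$$\mathsf H_a(af,af'):=E_a\ell''(a)[af,af']=\langle f,H_af'\rangle .\tag{1}$$

Thus $H_a$ extends to a bounded, positive, invertible operator on the $L^2$ completion of $\mathbb B_a$. The first identity also gives $\frac d{d\tau}\mathcal L_a(a+\tau v)=\tau\,\mathsf H_{a+\tau v}(v,v)$, so properness is strict.

**Condition 2** *The map $\theta\mapsto p_\theta\in\mathcal A$ is smooth on an open set $O\subset\mathbb R^d$. Distinct parameters give distinct sources, and $J(\theta)$ is positive definite. The set $\Theta\subset O$ is compact and is the closure of its nonempty interior.*

Write $H$ for $H_{p_\theta}$. Let $s=J^{-1/2}\nabla\log p_\theta$ be the vector of orthonormal scores. Let $T$ be their span, and $N$ its orthogonal complement in the completion of $\mathbb B_{p_\theta}$. Operators act on vectors of functions entrywise. Put

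$$G(\theta)=\langle s,Hs^\top\rangle,\qquad c(\theta)=\tfrac12\operatorname{tr}G(\theta),\qquad c^*=\max_\Theta c .$$

Define a vector $\kappa$ of $d$ bounded functions in $N$ by

$$Hs=Gs+G^{1/2}\kappa .\tag{2}$$

For $f\in N$, put

$$\alpha(f)=\langle f,Hf\rangle,\qquad \beta(f)=\min_{f'\in T}\langle f-f',H(f-f')\rangle=\alpha(f)-|\langle f,\kappa\rangle|^2 .$$

The sequential and batch *prices of robustness* at $\theta$ are

$$\Delta_{\rm s}(\theta)=\frac12\sup\sum_i\Big(\alpha_i\log\frac{\alpha_i}{\beta_i}-\alpha_i+\beta_i\Big),\qquad \Delta_{\rm b}(\theta)=\frac12\sup\sum_i\big(\sqrt{\alpha_i}-\sqrt{\beta_i}\big)^2 .\tag{3}$$

Here $\alpha_i=\alpha(e_i)$ and $\beta_i=\beta(e_i)$, and the suprema run over finite orthonormal systems $(e_i)$ in $N$. Each summand is $O((\alpha_i-\beta_i)^2)$, and $\sum_i(\alpha_i-\beta_i)\le E_\theta|\kappa|^2$. Hence both prices are finite. They vanish exactly when $\kappa=0$ almost everywhere, that is, when $HT\subset T$.

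The next condition is used only for the expansion of $R_n$ beyond its leading term.

**Condition 3** *The function $c$ has a unique maximizer $\theta^*$ in $\Theta$. It is an interior point, and $Q=-J^{-1/2}(\nabla^2c)J^{-1/2}$ is positive definite there.*

Under this condition, define

$$\Lambda=\tfrac12\max_{\Sigma\succ0}\operatorname{tr}\big(G(\theta^*)\log\Sigma-Q\Sigma\big).\tag{4}$$

We now construct the procedure. Let $\omega$ be Lebesgue measure on $[0,1]$ in the sequential problem, and the unit mass at $1$ in the batch problem. Let $A$ be the compression of $H$ to $N$. For a vector $\psi$ of functions in $N$, put $\Gamma=\langle\psi,\psi^\top\rangle$ and $M=\langle\psi,A^{-1}\psi^\top\rangle$. The letters $b,b_1,b_2$ denote positive constants.

**Lemma 1** *Assume Conditions 1 and 2, and let $\epsilon\in(0,1)$. There are a finite vector $\psi_\theta$ of bounded functions in $N$, beginning with $\kappa_\theta$, and square matrices $L=L(\theta,\tau)$ with the following properties. Both are smooth, and $L(\theta,0)=0$. For all $\theta$ in a neighborhood of $\Theta$ and all vectors $g$,*

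$$q(g):=\tfrac12|g_\kappa|^2+\int\big(\tfrac12g^\top L^\top MLg-g^\top Lg\big)\,d\omega\le-b\max_\tau|Lg|^2,\tag{5}$$

*where $g_\kappa$ consists of the first $d$ entries of $g$. Moreover, the function*

$$V(\theta)=\int\frac1{2\tau}\operatorname{tr}(L^\top ML\Gamma)\,d\omega$$

*satisfies $c+V\le\sup_\Theta(c+\Delta_{\rm b})+\epsilon$ on $\Theta$ in the batch problem. In the sequential problem, $V\le\Delta_{\rm s}+\epsilon$ at any one prescribed point of $\Theta$.*

Put $u_\theta=H^{-1}(\psi_\theta+Fs_\theta)$, where the matrix $F$ is chosen to make $u_\theta$ orthogonal to $T$. Then $u_\theta=A^{-1}\psi_\theta$ and $\langle u,Hu^\top\rangle=M$. The functions $u_\theta$ are bounded and smooth in $\theta$, because inversion is smooth on the invertible operators of a Banach space.

Fix a compact $K\subset O$ whose interior contains $\Theta$. Consider the following finite list of functions:

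- the entries of $s_\theta$, $\psi_\theta$ and $\nabla\psi_\theta$, and all products of two entries of $(s_\theta,\psi_\theta)$;
- the entries of the $\theta$-Hessians of $\ell(p_\theta)$ and $\log p_\theta$, and the functions $\ell''(p_\theta)[p_\theta u_i,p_\theta u_j]$;
- the functions $\ell(p_{\theta'})$ and $\log p_{\theta'}$, for $\theta'$ in a sufficiently fine finite net of $K$.

Let $\chi_\theta$ be the vector of the centered functions $f-E_\theta[f|x]$, for $f$ in this list. Since all sources have the same $x$-marginal, $E_r\chi_\theta$ lists the differences $E_rf-E_\theta f$. The enlarged family is

$$p_e(\theta,w,w')=p_\theta\big(1+w\cdot u_\theta+w'\cdot H^{-1}\chi_\theta\big),$$

where $\theta\in K$ and $(w,w')$ lies in a small fixed ball. A pair outside the ball is replaced by zero.

Let $P_t$ be the empirical mean of the first $t$ observations, and $\hat\theta_t$ the maximum likelihood estimate over $K$. Put $m=\lceil\sqrt n\rceil$ and $\lambda=\log n$, and let $\eta>0$ be small. The procedure has three stages.

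1. **Early stage.** For $t<m$, forecast $p_{\hat\theta_t}$.
2. **Test.** Let $\bar\theta$ minimize $P_m\ell(p_\theta)$ over $\Theta$. If $|P_m\chi_{\bar\theta}|>n^{-1/20}$, raise an alarm and forecast $p_e(\bar\theta,0,\eta P_m\chi_{\bar\theta})$ from then on.
3. **Late stage.** If there is no alarm, then for $t\ge m$ forecast

$$p_e\Big(\hat\theta_t,\ L(\hat\theta_t,t/n)\,P_t\psi_{\hat\theta_t},\ \eta\,\frac tn\,P_t\chi_{\hat\theta_t}\Big).$$

Under Condition 3 we add shrinkage to the early stage. Change coordinates so that $\theta^*=0$ and $J(0)=I$. Let $\Sigma_*$ attain (4) with $(1-\epsilon)Q$ in place of $Q$, and put $D_t=(I+t\Sigma_*/\lambda)^{-1}$. For $t\le\sqrt\lambda$, use the parameter $0$. For $\sqrt\lambda<t<m$, use

$$\hat\theta_t-D_t\hat\theta_t\,1\{|\hat\theta_t|\le\rho\},$$

where $\rho>0$ is small.

**Theorem 1** *Under Conditions 1 and 2,*

$$\lim_{n\to\infty} nB_n(C,C)=c^*,\qquad \lim_{n\to\infty} nB_n(S,C)=\sup_{\theta\in\Theta}\big(c(\theta)+\Delta_{\rm b}(\theta)\big).$$

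*Moreover, $R_n(C,C)$ and $R_n(S,C)$ both equal $(c^*+o(1))\log n$.*

**Theorem 2** *Under Conditions 1, 2 and 3,*

$$R_n(C,C)=c^*\log\frac n{\log n}+\Lambda+o(1),$$

$$R_n(S,C)=c^*\log\frac n{\log n}+\Lambda+\Delta_{\rm s}(\theta^*)+o(1).$$

The procedure attains the values for $(S,C)$ when $\epsilon$, and with it $\eta$ and $\rho$, tends to zero slowly enough.

**Theorem 3** *Suppose that there is no side information and that the alphabet is finite, with at least three letters and counting measure $\nu$. Let $\ell$ satisfy Condition 1. Unless $\ell(a)=-b\log a+f$ for some $b>0$ and some fixed function $f$, there is a one-parameter family satisfying Conditions 2 and 3 for which*

$$\lim\big(R_n(S,C)-R_n(C,C)\big)>0\qquad\text{and}\qquad\lim\frac{B_n(S,C)}{B_n(C,C)}>1 .$$

### Proof of Lemma 1

First fix one point $\theta_0\in\Theta$, and write $\Delta$ for the relevant price there. Let $\mathcal K=\sum_i\kappa_i\otimes\kappa_i$, so that $\beta(f)=\langle f,(A-\mathcal K)f\rangle$. For $\Sigma\succeq0$ of finite rank on $N$, put $Z=(I+\tau\Sigma)^{-1}$ and

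$$\Phi_\gamma(\Sigma)=\frac\gamma2\int\operatorname{tr}(A\Sigma Z)\,d\omega-\frac12\operatorname{tr}\big((\gamma A-\mathcal K)\Sigma\big).$$

Optimizing the eigenvalues of $\Sigma$ for given eigenvectors yields

$$\sup_\Sigma\Phi_1(\Sigma)=\Delta .\tag{6}$$

The same calculation shows that $\sup\Phi_\gamma$ is finite for $\gamma$ near $1$. It is convex in $\gamma$, hence continuous there. Choose $\gamma<1$ so that $\gamma A-\mathcal K$ is positive and invertible, and $\sup\Phi_\gamma<\Delta+\epsilon$.

*A finite-dimensional subspace.* Take $\gamma'\in(\gamma,1)$. The spectral theorem gives an operator $\tilde A$ with finite spectrum such that $\gamma'A\preceq\tilde A\preceq A$. The smallest $\tilde A$-invariant subspace $\mathcal E$ containing the $\kappa_i$ is finite-dimensional. Denoting compression to $\mathcal E$ by a subscript, we have

$$(A^{-1})_{\mathcal E}\preceq(\tilde A^{-1})_{\mathcal E}=(\tilde A_{\mathcal E})^{-1}\prec(\gamma A_{\mathcal E})^{-1}.$$

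The strict inequality between the outer terms survives a small perturbation of $\mathcal E$. Bounded functions are dense in $N$. We may therefore assume that $\mathcal E$ still contains the $\kappa_i$ and has a bounded orthonormal basis $e$.

*A filter on this subspace.* For now use $e$ in place of $\psi$, and read $|g_\kappa|^2$ as $g^\top\mathcal Kg$. Then $\Gamma=I$ and $M\preceq A_1^{-1}$, where $A_1=\gamma A_{\mathcal E}$. Since $A_1-\mathcal K\succ0$, the function $\Phi_\gamma$ has a maximizer $\Sigma\succeq0$ on $\mathcal E$. The derivative of $\Sigma Z$ in a direction $Y$ is $ZYZ$. Optimality therefore gives

$$U:=\int ZA_1Z\,d\omega-A_1+\mathcal K\preceq0,\qquad\operatorname{tr}(U\Sigma)=0 .$$

Take $L=A_1(I-Z)$. Since $L^\top A_1^{-1}L-L-L^\top=ZA_1Z-A_1$, we have $2q(g)\le g^\top Ug\le0$. Since $\Sigma Z=\tau\Sigma^2Z^2+\Sigma Z^2$, we also have

$$V\le\frac12\int\operatorname{tr}(A_1\tau\Sigma^2Z^2)\,d\omega=\Phi_\gamma(\Sigma)-\frac12\operatorname{tr}(U\Sigma)<\Delta+\epsilon .$$

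The filter obtained in the same way from a large multiple of the identity has $U\prec0$. Both $q$ and $V$ are convex in $L$. Mixing in a small proportion of this second filter makes $q$ negative definite and keeps $V<\Delta+\epsilon$.

Now let $\psi=(\kappa,e)$, and extend $L$ by zeros. The form $q$ is negative definite on the range of $\Gamma$. Add $\sigma\tau\Pi$ to $L$, where $\Pi$ is the orthogonal projection onto $\ker\Gamma=\ker M$. This leaves $V$ unchanged and subtracts $\sigma|\Pi g|^2\int\tau\,d\omega$ from $q$. For large $\sigma$, the form is negative definite on the whole space.

*Gluing.* For other $\theta$, replace $\kappa$ by $\kappa_\theta$, center $e$ conditionally under $p_\theta$, and remove its tangent part. By continuity, in a neighborhood of $\theta_0$ the form $q$ stays uniformly negative definite and $c+V<c(\theta_0)+\Delta+\epsilon$.

Cover $\Theta$ by finitely many such neighborhoods. Collect all their functions in one vector $\psi_\theta$, and average their filters with a smooth partition of unity. Give weight one, at the prescribed point, to the filter made for that point. Convexity in $L$ gives (5) and the bounds on $V$. ∎

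### Proof of the Upper Bounds

All estimates below are uniform in the source. Let $\xi_t$ be the supremum over $K$ of $|(P_t-E_r)f_\theta|$, where $f_\theta$ ranges over $\ell(p_\theta)$, $\log p_\theta$, $\chi_\theta$ and their first two derivatives. The Sobolev embedding theorem and Hoeffding's inequality give

$$E\xi_t^k=O(t^{-k/2})\qquad\text{for every }k.\tag{7}$$

Put $\mathcal L_r^K=\min_K\mathcal L_r(p_\theta)$, so that $\mathcal L_r^K\le\mathcal L_r^*$.

**Lemma 2** *Suppose that $|E_r\chi_\vartheta|$ is sufficiently small for some $\vartheta\in\Theta$. Then $E_r\log p_\theta$ has a unique maximizer $\theta$ in $K$. Both $|\theta-\vartheta|$ and $\delta:=|E_r\chi_\theta|$ are $O(|E_r\chi_\vartheta|)$. Put $g=E_r\psi_\theta$ and $\bar s=(P_t-E_r)s_\theta$. With matrices evaluated at $\theta$,*

$$J^{1/2}(\hat\theta_t-\theta)=\bar s+O\big(\xi_t(\delta+\xi_t)\big),\tag{8}$$

*and, for $\theta+v\in K$,*

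$$\mathcal L_r(p_{\theta+v})-\mathcal L_r^K=\tfrac12\big|G^{1/2}J^{1/2}v-g_\kappa\big|^2+O\big((|v|+\delta)^3\big).\tag{9}$$

*Proof.* Consider either of the functions $\mathcal L_r(p_\cdot)$ and $-E_r\log p_\cdot$. Its derivatives are bounded uniformly in $r$. For $r=p_\vartheta$ it has a nondegenerate minimum at $\vartheta$. By strict properness and compactness, it exceeds this minimum by a fixed amount outside a small fixed ball.

For general $r$, the gradient and Hessian at $\vartheta$ and the values on the net change by $O(|E_r\chi_\vartheta|)$. Here the gradient of the loss is controlled through (2). If the net is fine enough, the gap outside the ball persists, and the function is strongly convex inside the ball. Hence it has a unique minimizer. This minimizer is interior to $K$, lies within $O(|E_r\chi_\vartheta|)$ of $\vartheta$, and the function grows quadratically away from it.

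Quadratic growth gives $|\hat\theta_t-\theta|=O(\xi_t)$. When $\xi_t$ is small, $\hat\theta_t$ solves the likelihood equation. Its expansion gives (8), since $E_rs_\theta=0$ and $E_r\nabla^2\log p_\theta=-J+O(\delta)$. When $\xi_t$ is not small, (8) is trivial.

By (1) and (2), the function $\mathcal L_r(p_\cdot)$ has gradient $-J^{1/2}G^{1/2}g_\kappa$ and Hessian $J^{1/2}GJ^{1/2}+O(\delta)$ at $\theta$. Also $|g|\le\delta$, so its minimizer is within $O(\delta)$ of $\theta$. Completing the square gives (9). ∎

Let $X$ denote $\sum_{t<n}(\mathcal L_r(a_t)-\mathcal L_r^*)$ in the sequential problem, and $n(\mathcal L_r(a_n)-\mathcal L_r^*)$ in the batch problem. Always $|X|=O(n)$. By (7), the event

$$\Omega=\{\xi_t\le t^{-0.45}\text{ for all }m\le t\le n\}$$

fails with probability $O(n^{-3})$. Its complement contributes $o(1)$ to $EX$.

Suppose that the alarm is raised and $\Omega$ holds. Write $\bar\chi=P_m\chi_{\bar\theta}$. For $t\ge m$, small $\eta$ and large $n$,

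$$\mathcal L_r(a_t)-\mathcal L_r^*\le2\xi_m-\eta\,\bar\chi\cdot E_r\chi_{\bar\theta}+O(\eta^2|\bar\chi|^2)\le-\tfrac12\eta\, n^{-1/10}.$$

Consequently,

$$X\le-\tfrac13\eta\,n^{9/10}\qquad\text{on }\Omega\text{ whenever the alarm is raised.}\tag{10}$$

There are two kinds of sources:

- (i) $|E_r\chi_\vartheta|\le2n^{-1/20}$ for some $\vartheta\in\Theta$;
- (ii) all other sources.

In case (ii), the alarm is raised on $\Omega$, and (10) suffices. We therefore assume (i) and use the notation of Lemma 2. Both $\delta$ and the distance from $\theta$ to $\Theta$ are $O(n^{-1/20})$. Let $X_0$ be the value of $X$ when the test is skipped and $\mathcal L_r^*$ is replaced by $\mathcal L_r^K$.

*The late stage.* Let $t\ge m$, and put $\tau=t/n$, $\zeta=\delta+\xi_t$ and $\bar\psi=(P_t-E_r)\psi_\theta$. Since $\psi_\theta$ is orthogonal to the scores, $E_\theta\nabla\psi_\theta=0$. Hence $E_r\nabla\psi_\theta=O(\delta)$. On $\Omega$ we also have $P_ts_{\hat\theta_t}=0$. Therefore

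$$E_r\psi_{\hat\theta_t}=g+O(\zeta^2),\qquad P_t\psi_{\hat\theta_t}=g+\bar\psi+O(\zeta^2),\qquad E_rs_{\hat\theta_t}=-\bar s+O(\zeta^2).$$

Both $E_r\chi_{\hat\theta_t}$ and $P_t\chi_{\hat\theta_t}$ equal $E_r\chi_\theta+O(\xi_t)$. Taylor's theorem and the choice of the list give

$$\begin{aligned}\mathcal L_r\big(p_e(\hat\theta_t,w,w')\big)-\mathcal L_r(p_{\hat\theta_t})={}&-w\cdot E_r(\psi+Fs)_{\hat\theta_t}-w'\cdot E_r\chi_{\hat\theta_t}+\tfrac12w^\top Mw\\&+O\big(|w'|(|w|+|w'|)+\zeta^3\big)\end{aligned}$$

for $|w|+|w'|=O(\zeta)$. Insert the values used by the procedure, and add (8) and (9). Bound the mixed terms containing $w'$ by the arithmetic–geometric mean inequality. With $w=L(g+\bar\psi)$ and $\eta$ small, we obtain

$$\begin{aligned}\mathcal L_r(a_t)-\mathcal L_r^K\le{}&\tfrac12|G^{1/2}\bar s-g_\kappa|^2-w\cdot(g-F\bar s)+\tfrac12w^\top Mw\\&-\tfrac12\eta\tau\delta^2+b_1\eta\tau\big(\xi_t^2+|Lg|^2\big)+O(\zeta^3),\end{aligned}\tag{11}$$

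where $b_1$ does not depend on $\eta$.

The vector $(\bar s,\bar\psi)$ has mean zero and covariance $(\operatorname{diag}(I,\Gamma)+O(\delta))/t$. Up to $O(\delta/t)$, the first line on the right of (11) thus has expectation

$$\frac{c(\theta)}t+\frac1{2t}\operatorname{tr}(L^\top ML\Gamma)+\tfrac12|g_\kappa|^2-g^\top Lg+\tfrac12g^\top L^\top MLg .$$

Choose $\eta$ so that $b_1\eta$ is at most the constant $b$ in (5). Summing over $t$ gives

$$\sum_{t=m}^{n-1}\big(E\mathcal L_r(a_t)-\mathcal L_r^K\big)\le c(\theta)\log\frac nm+V(\theta)+b_2\eta-\tfrac15\eta n\delta^2+o(1).\tag{12}$$

Here $b_2$ does not depend on $\eta$. The cubic remainders and the errors of the Riemann sums total $o(1+n\delta^2)$, and have been absorbed. In the batch problem, the single term $t=n$ gives

$$EX_0\le c(\theta)+V(\theta)+b_2\eta+o(1).\tag{13}$$

*The effect of the test.* If $\delta>n^{-1/10}$, then $\xi_t=o(\delta)$ for $t\ge m$ on $\Omega$. Inequalities (5) and (11) then give $X_0\le-\eta n\delta^2/5+O(m)<0$. With (10), this shows that $X<0$ on $\Omega$.

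If $\delta\le n^{-1/10}$, then $|X_0|=O(n^{4/5})$ on $\Omega$. By (10), we have $X\le X_0$ on $\Omega$ whether or not the alarm is raised. In both cases,

$$EX\le\max(EX_0,0)+o(1).$$

Now (13) and Lemma 1 give the batch upper bound in Theorem 1. Without shrinkage, (8) and (9) bound the early stage by $c(\theta)\log m+O(1+m\delta^2)$. Together with (12), this gives $R_n(S,C)\le c^*\log n+O(1)$.

*The early stage with shrinkage.* Assume Condition 3. Put $Z=(I+\tau\Sigma_*)^{-1}$ and $\bar G=J^{1/2}GJ^{1/2}$. The derivative of the matrix logarithm at $\Sigma_*$ in a direction $Y$ is $\int_0^\infty ZYZ\,d\tau$. Optimality of $\Sigma_*$ therefore gives

$$\int_0^\infty ZG(0)Z\,d\tau=(1-\epsilon)Q,\qquad (1-\epsilon)\operatorname{tr}(Q\Sigma_*)=2c^* .$$

Also $c^*-c(\theta)=\frac12\theta^\top Q\theta+O(|\theta|^3)$. Hence, for small $\rho$, large $n$ and $|\theta|\le2\rho$, the bias satisfies

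$$\sum_{t\ge0}\Big(\tfrac12(D_t\theta)^\top\bar G\,D_t\theta+O(|D_t\theta|^3)\Big)\le\Big(1-\frac\epsilon2\Big)\lambda\big(c^*-c(\theta)\big).\tag{14}$$

For the variance, comparison with an integral gives

$$\sum_{\sqrt\lambda<t<m}\frac1{2t}\operatorname{tr}\big(\bar G(I-D_t)J^{-1}(I-D_t)\big)=c(\theta)\log\frac m\lambda+V_0(\theta)+o(1).\tag{15}$$

The function $V_0$ is bilinear in $\bar G$ and $J^{-1}$, and hence smooth. We use the identity

$$\int_0^\sigma\tau\Sigma_*^2Z^2\,d\tau=\log(I+\sigma\Sigma_*)+(I+\sigma\Sigma_*)^{-1}-I$$

to find

$$V_0(0)=\tfrac12\operatorname{tr}\big(G(0)\log\Sigma_*\big)-c^*=\Lambda-c^*\log(1-\epsilon).$$

The times $t\le\sqrt\lambda$ cost $O(\sqrt\lambda\,(|\theta|^2+\delta^2))$. Since $|D_t|=O(\lambda/(t+\lambda))$, all terms containing $\delta$ in the early stage sum to $O(\delta n^{1/4}+m\delta^2)=o(1+n\delta^2)$. The negative term of (12) absorbs them, so we omit them below.

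Suppose first that $|\theta|\le\rho/2$. By (7), shrinkage is switched off at time $t$ with probability $O(t^{-2})$, at a total cost of $o(1)$. Otherwise the parameter error is

$$-D_t\theta+(I-D_t)\big(J^{-1/2}\bar s+O(\xi_t^2)\big).$$

Insert this in (9). The cross term with $\bar s$ has mean zero. The remainders not already in (14) sum to

$$O\Big(\sum_{t>\sqrt\lambda}\Big(\frac{\lambda|\theta|}{(t+\lambda)^2}+t^{-3/2}\Big)\Big)=O(|\theta|)+o(1).$$

Combine (12), (14) and (15), and note that $\log(n/\lambda)\sim\lambda$. For some $b>0$,

$$EX_0\le c^*\log\frac n\lambda+V_0(0)+V(0)+b_2\eta-b\lambda|\theta|^2+O(|\theta|)+o(1).$$

The two terms depending on $\theta$ have sum at most $O(1/\lambda)$.

Suppose next that $|\theta|>\rho/2$. The parameter error is

$$(\hat\theta_t-\theta)-D_t\theta\,1\{|\hat\theta_t|\le\rho\}+O(|D_t|\xi_t).$$

The cross terms sum to $O(\sum_t|D_t|t^{-1/2})=O(\sqrt\lambda)$. If $|\theta|\le2\rho$, the bias is bounded by (14). If $|\theta|>2\rho$, the indicator equals one with probability $O(t^{-2})$. Thus

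$$EX_0\le c^*\lambda-\tfrac\epsilon2\lambda\big(c^*-c(\theta)\big)+O(\sqrt\lambda).$$

Here $c^*-c(\theta)$ is bounded away from zero, so this is eventually below the claimed value.

Letting $\eta\to0$ and then $\epsilon\to0$ proves the upper bound for $R_n(S,C)$ in Theorem 2. For the pair $(C,C)$, omit the test and set $w=w'=0$. Then $\delta=0$, and the same calculations hold without $V$. ∎

### Proof of the Lower Bounds

Fix $\theta_0\in\Theta$. If it is interior, put $\theta_n=\theta_0$. Otherwise choose interior points $\theta_n\to\theta_0$ whose distance from the boundary is of larger order than $\lambda^{-1/2}$. Let $e$ be a finite orthonormal system of bounded functions in $N$ at $\theta_0$. Consider the random source

$$r=p_\theta+p_{\theta_0}\,h\cdot e,\qquad\theta=\theta_n+\lambda^{-1/2}Y_1,\qquad h=n^{-1/2}Y_2 .$$

Here $Y_1$ and $Y_2$ are independent, with smooth, even, compactly supported densities and finite Fisher information matrices $I_1$ and $I_2$. Given $\Sigma_i\succ0$, we can make both $\operatorname{Cov}Y_i$ and $I_i^{-1}$ arbitrarily close to $\Sigma_i$. It suffices to multiply a Gaussian density by the square of a wide smooth cutoff. For large $n$, we have $r\in\mathcal A$ and $\theta\in\Theta$.

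*Reduction to a quadratic loss.* By properness, the Bayes forecast at time $t$ is the posterior mean $\bar r_t$. Put $v=\bar r_t-r$. The prior has diameter $O(\lambda^{-1/2})$, and Lemma 2 gives $\|p_{\hat\theta_t}-r\|=O(\xi_t+n^{-1/2})$. Moreover,

$$\|v\|\le\|p_{\hat\theta_t}-r\|+E\big[\|p_{\hat\theta_t}-r\|\,\big|\,z_1,\dots,z_t\big].$$

Hence $E\|v\|^3=O((t+\lambda)^{-3/2})$ for $t\le n$. By (1),

$$E\big(\mathcal L_r(\bar r_t)-\mathcal L_r(r)\big)=\tfrac12E\,\mathsf H_r(v,v)+O\big((t+\lambda)^{-3/2}\big).\tag{16}$$

Call an error *negligible* if it sums to $o(1)$ over $t<n$ and is $o(1/n)$ at $t=n$. The error in (16) is negligible.

*The van Trees argument.* Let $\pi$ be the prior density of $(\theta,h)$. Let $\mathsf S$ be the gradient in $(\theta,h)$ of $\log\big(\pi\prod_{i\le t}r(z_i)\big)$. Put $\mathbf G_{ij}=\mathsf H_r(\partial_ir,\partial_jr)$ and

$$W=\operatorname{diag}\big((tJ(\theta)+\lambda I_1)^{-1},\ (tI+nI_2)^{-1}\big),\qquad v'=\sum_i(W\mathsf S)_i\,\partial_ir .$$

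Positivity of $\mathsf H_r$ gives

$$\tfrac12\mathsf H_r(v,v)\ge\mathsf H_r(v,v')-\tfrac12\mathsf H_r(v',v').$$

Integrate the first term on the right by parts in $(\theta,h)$. The derivative falling on $v$ gives $\operatorname{tr}(W\mathbf G)$. The other derivatives give $O(\|v\|/(t+\lambda))$. Thus $E\mathsf H_r(v,v')=E\operatorname{tr}(W\mathbf G)$ up to a negligible error.

Let $\mathbf J$ be the Fisher information of $(\theta,h)$. For the second term,

$$E\mathsf H_r(v',v')=E\operatorname{tr}\Big(W\mathbf GW\big(t\mathbf J+\nabla\log\pi\,\nabla\log\pi^\top\big)\Big).$$

Replacing the inner bracket by $W^{-1}$ causes only a negligible error. To see this, note that $\mathbf J_{\theta\theta}=J(\theta)+O(n^{-1/2})$, $\mathbf J_{hh}=I+o(1)$ and $\mathbf J_{\theta h}=o(1)$. The prior term has mean $\operatorname{diag}(\lambda I_1,nI_2)$, and $\mathbf G$ and $J$ vary by $o(1)$ over the support. The errors from the $\theta\theta$, $hh$ and $\theta h$ blocks are therefore, respectively,

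$$O\Big(\frac{n^{-1/2}}{t+\lambda}\Big)+o\Big(\frac\lambda{(t+\lambda)^2}\Big),\qquad o\Big(\frac1n\Big),\qquad o\Big(\frac1n\Big)+O\Big(\frac{\sqrt{\lambda/n}}{t+\lambda}\Big).$$

Finally, $\mathbf G_{\theta\theta}=\bar G(\theta)+O(n^{-1/2})$ and $\mathbf G_{hh}=A_e+o(1)$, where $A_e=\langle e,He^\top\rangle$ at $\theta_0$. Up to a negligible error, (16) is thus at least

$$\tfrac12E\operatorname{tr}\big(\bar G(\theta)(tJ(\theta)+\lambda I_1)^{-1}\big)+\tfrac12\operatorname{tr}\big(A_e(tI+nI_2)^{-1}\big).\tag{17}$$

*The competitor.* Move $\theta$ by the tangent vector that attains the minimum in $\beta(h\cdot e)$. The new parameter lies in $\Theta$, so

$$\mathcal L_r^*-\mathcal L_r(r)\le\tfrac12\beta(h\cdot e)+o(1/n).\tag{18}$$

Subtract the expectation of (18) from the second term of (17). Sum over $t<n$ in the sequential problem, or multiply by $n$ at $t=n$ in the batch problem. The limit is arbitrarily close to $\Phi_1(\Sigma_2)$. By (6) and the density of bounded functions, it can be made arbitrarily close to $\Delta_{\rm s}(\theta_0)$ or $\Delta_{\rm b}(\theta_0)$, respectively.

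At $t=n$, the first term of (17) is $(c(\theta_0)+o(1))/n$. This proves the batch lower bound. The sum of that term over $t<n$ is

$$\tfrac12E\operatorname{tr}\Big(G\log\Big(I+\frac n\lambda J^{1/2}I_1^{-1}J^{1/2}\Big)\Big)+o(1).\tag{19}$$

If $\theta_0$ maximizes $c$, this is $(c^*+o(1))\log n$, as Theorem 1 requires. Under Condition 3, take $\theta_0=\theta^*=0$ with $J(0)=I$. Then (19) equals

$$c^*\log\frac n\lambda+\tfrac12\operatorname{tr}\big(G(0)\log I_1^{-1}\big)-\tfrac12\operatorname{tr}(Q\operatorname{Cov}Y_1)+o(1).$$

The constant can be made arbitrarily close to $\Lambda$. Omitting $h$ throughout gives the bounds for $(C,C)$. This completes the proofs of Theorems 1 and 2. ∎

### Proof of Theorem 3

Suppose first that $H_a=b(a)I$ for every $a$. For each letter $y$, we then have $d[\ell(a)(y)]=-b(a)\,d\log a(y)$ on the open simplex. Exterior differentiation gives $db\wedge da(y)=0$. With at least three letters, two of the forms $da(y)$ are linearly independent. Hence $b$ is constant, and $\ell(a)=-b\log a+f$.

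Otherwise there are a point $a$ and a direction $v_1$ such that $v_1/a$ is not an eigenvector of $H_a$. Consider

$$p_\theta=a+\theta v_1+\theta^2v_2+\theta^3v_3,\qquad \mathcal R(p,v)=\frac{\mathsf H_p(v,v)}{2\sum_yv(y)^2/p(y)} .$$

Then $c(\theta)=\mathcal R(p_\theta,\dot p_\theta)$. A Rayleigh quotient is stationary only at eigenvectors, so $\partial_v\mathcal R(a,v_1)\ne0$.

The vector $v_2$ enters $c'(0)$ only through $2\,\partial_v\mathcal R\cdot v_2$. The vector $v_3$ enters $c''(0)$ only through $6\,\partial_v\mathcal R\cdot v_3$. Choose them in turn so that $c'(0)=0$ and $c''(0)<0$. A short interval around $0$ then satisfies Conditions 2 and 3. Since $HT\not\subset T$ at $0$, both prices are positive there. Theorems 1 and 2 give the conclusion. ∎

## 4 Discussion

### 4.1 Examples

*Hardy–Weinberg proportions.* Take the Brier loss and $p_\theta=(\theta^2,\,2\theta(1-\theta),\,(1-\theta)^2)$, with $\Theta=[1/10,1/2]$. Writing $u=\theta(1-\theta)$, we have $J=2/u$ and $c=4u(1-3u)$. The maximum is $c^*=1/3$, attained at $u=1/6$. At that point $G=Q=2/3$, $\operatorname{tr}H=1$ and $\det H=1/9$. Hence $\alpha=1/3$ and $\beta=1/6$, and

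$$R_n(S,C)=\frac13\log\frac n{e\log n}+\frac{2\log2-1}{12}+o(1).$$

The second term is absent from $R_n(C,C)$.

*Logistic forecasts with square loss.* Let $y\in\{0,1\}$ and $p_\theta(1|x)=1/(1+e^{-\theta\cdot x})$, with loss $(y-a(1|x))^2$. Let $x$ be bounded with $Exx^\top=I$, and let $0$ be interior to $\Theta$. Put $w=p_\theta(1|x)\,p_\theta(0|x)$. Then $H$ is multiplication by $2w$, and

$$\frac d4-c(\theta)=E\Big[\Big(\frac14-w\Big)\,w\,x^\top J^{-1}x\Big].$$

Condition 3 holds at $\theta^*=0$. There $G=I/2$, $Q=E[|x|^2xx^\top]/2$ and $\kappa=0$. Therefore

$$R_n(S,C)=\frac d4\log\frac n{e\log n}-\frac14\log\det E\big[|x|^2xx^\top\big]+o(1).$$

### 4.2 The Role of the Enlarged Family

Suppose that $\kappa\ne0$ at $\theta^*$. Then neither standard estimator attains the minimax value.

Empirical risk minimization aims at the right parameter but is inefficient. Under $p_{\theta^*}$, the expansion (8) holds for it with $G^{-1}P_tHs$ in place of $\bar s$. Its cumulative excess risk is thus $(c^*+\frac12E_{\theta^*}|\kappa|^2)\log n+O(1)$.

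Maximum likelihood is efficient but can aim at the wrong parameter. Take the source $p_{\theta^*}(1+h\kappa_i)$, with $\kappa_i\ne0$ and a small fixed $h\ne0$. By (9), its cumulative excess risk grows linearly.

Our procedure keeps the efficient estimate and recovers what it loses by forecasting outside $C$. The directions $\chi$ include those used in [13], and their cost can be made arbitrarily small. The directions $\psi$ have no counterpart for the logarithmic loss, and their cost is $\Delta_{\rm s}$ or $\Delta_{\rm b}$.

When $N$ is finite-dimensional, these costs are familiar matrix divergences. The number $2\Delta_{\rm b}$ is the squared Bures distance between $A$ and $A-\mathcal K$ [6]. The number $2\Delta_{\rm s}+\operatorname{tr}\mathcal K$ is their measured relative entropy [1].

### 4.3 Remaining Cases

Theorem 2 does not cover ties, boundary maxima or degenerate maxima of $c$. In particular it does not cover the logarithmic loss. In these cases we obtain the batch constant, but only the leading sequential term. We have not treated an unknown law of the side information.

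## References

[1] M. Berta, O. Fawzi & M. Tomamichel, "On variational expressions for quantum relative entropies," *Lett. Math. Phys.*, vol. 107, 2017.

[2] P. J. Bickel, "Parametric robustness: small biases can be worthwhile," *Ann. Statist.*, vol. 12, 1984.

[3] B. Clarke & A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *J. Statist. Plann. Inference*, vol. 41, pp. 37–60, 1994.

[4] A. P. Dawid, "The geometry of proper scoring rules," *Ann. Inst. Statist. Math.*, vol. 59, 2007.

[5] M. Feder & Y. Polyanskiy, "Sequential prediction under log-loss and misspecification," *Proc. COLT*, 2021, arXiv:2102.00050.

[6] C. A. Fuchs & C. M. Caves, "Mathematical techniques for quantum communication theory," *Open Syst. Inf. Dyn.*, vol. 3, 1995.

[7] P. Gaillard, S. Gerchinovitz, M. Huard & G. Stoltz, "Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss," *Proc. ALT*, 2019.

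[8] R. D. Gill & B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[9] D. Haussler, "Decision theoretic generalizations of the PAC model for neural net and other learning applications," *Inf. and Comp.*, vol. 100, pp. 78–150, 1992.

[10] N. L. Hjort, "Estimation in moderately misspecified models," arXiv:2603.24632.

[11] W. M. Koolen, A. Malek & P. L. Bartlett, "Efficient minimax strategies for square loss games," *Proc. NIPS*, 2014.

[12] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Problems of Information Transmission*, vol. 16, 1980.

[13] J. Takeuchi & A. R. Barron, "Robustly minimax codes for universal data compression," *Proc. SITA*, 1998.

[14] E. Takimoto & M. K. Warmuth, "The minimax strategy for Gaussian density estimation," *Proc. COLT*, 2000.

[15] S. Vituri & M. Feder, "Misspecified universal learning," arXiv:2605.10282, 2026.

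[16] V. Vovk, "Competitive on-line statistics," *Int. Statist. Review*, vol. 69, 2001.

[17] K. Yamanishi, "A decision-theoretic extension of stochastic complexity and its applications to learning," *IEEE Trans. Inform. Theory*, vol. 44, no. 4, 1998.
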